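# Attracting Sets and the Convergence of Inexact Periodic Products of Non-Expansive Mappings in Reflexive Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $K$ be a closed, not necessarily convex, subset of a reflexive Banach space. We consider a periodic infinite product of non-expansive mappings of $K$ into the space, any two exact orbits of which are asymptotic in norm. We show that an orbit with summable errors which keeps a fixed positive distance from the complement of $K$ either tends to infinity or approaches a periodic exact orbit in norm. This follows from a fixed point theorem for a non-expansive mapping defined only on a uniform neighborhood of a non-empty, bounded, invariant set, inside a closed convex subset of a reflexive space: if the set attracts each point of the neighborhood, then its closure contains a fixed point. The theorem includes the recently established fixed point property of reflexive spaces, which our proof does not use. Reflexivity cannot be omitted, and the analogous statement for the weak topology is false.

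**Keywords:** attracting set; fixed point; inexact orbit; infinite product; non-convex domain; non-expansive mapping; reflexive space

**MSC:** 47H09; 47H10; 46B10

## 1. Introduction

Butnariu, Reich and Zaslavski [1] showed that convergence theorems for infinite products of non-expansive self-mappings survive summable errors. Related results under uniform convergence assumptions are given in [2]. Zaslavski [3] then treated mappings defined only on a closed subset $K$ of the space. He proved that if the exact orbits which remain in $K$ approach one another, whatever their starting time, then so do the inexact orbits which remain uniformly inside $K$.

This conclusion compares two orbits and leaves open whether either has a limit. We ask the following question. *If the product is periodic, as it is for powers and for cyclic feasibility algorithms, do the hypotheses of* [3] *already force a bounded orbit to converge to a cycle?* The difficulty is to show that a cycle exists. The set $K$ may be a thin tube around the orbit, no invariant convex set is given, and outside Hilbert spaces a non-expansive mapping need not have a non-expansive extension to the convex hull of its domain.

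For self-mappings of bounded, closed, convex sets, the classical existence theorems are those of Browder, Göhde and Kirk [4–6]. A 2026 preprint of OpenAI [7] extends them to every reflexive space. Subsequent work [8] treats weakly compact convex sets in spaces isomorphic to $c_0$. For non-convex domains, Dotson [9] considered star-shaped sets. Chandler and Faulkner [10] considered compact sets which are mapped away from their boundary relative to their closed convex hull.

We answer the question affirmatively in every reflexive space (Theorem 2). The main step is Theorem 3: in such a space, a non-empty, bounded, invariant set which attracts every point of a uniform neighborhood has a fixed point in its closure. The set need not be convex or compact, and the attraction need not be uniform. The theorem of [7] is the special case of a convex set regarded as its own neighborhood, so we also obtain a short new proof of it. We then show that the convergence property, required of all isomorphic copies of closed subspaces, characterizes reflexivity (Theorem 4). Finally, the weak convergence theorem of [3] admits no such improvement (Section 9).

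## 2. Preliminaries

Let $(X,\rho)$ be a complete metric space. We write $\rho(x,A)$ for the distance from a point to a set, and $B(x,\gamma)$ for the closed ball **in $X$** with center $x$ and radius $\gamma$.

Let $K\subset X$ be non-empty and closed, and let $T=\{T(t)\}_{t=1}^\infty$ be a sequence of non-expansive mappings of $K$ into $X$. An *exact orbit* is a sequence $\{\xi_t\}_{t=0}^\infty\subset K$ with $\xi_{t+1}=T(t+1)\xi_t$ for all $t$. Following [3], we consider the property

**(b)** any two exact orbits $\{\xi_t\}$, $\{\eta_t\}$ satisfy $\rho(\xi_t,\eta_t)\to0$.

We call $\{x_t\}_{t=0}^\infty\subset K$ an *interior inexact orbit* if there are positive numbers $\Delta,\Delta_1,\Delta_2,\dots$ such that

$$\sum_{i=1}^\infty\Delta_i<\infty,\qquad \rho(x_{t+1},T(t+1)x_t)\le\Delta_{t+1},\qquad B(x_t,\Delta)\subset K\quad(t\ge0).\tag{1}$$

**Theorem 1** ([3], Theorem 2). *If $T$ and all its shifts $\{T(t+s)\}_{t=1}^\infty$ have property (b), then any two interior inexact orbits $\{x_t\}$, $\{y_t\}$ satisfy $\rho(x_t,y_t)\to0$.*

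All Banach spaces below are real. We use three classical facts.

**(F1)** A reflexive space has an equivalent norm whose square is Fréchet differentiable everywhere [11].

**(F2)** Let $D$ be a non-empty, bounded, closed, convex subset of a reflexive space $E$, and let $\epsilon>0$. There are $f\in E^*$ and $\alpha\in\mathbb R$ such that $\{v\in D:f(v)>\alpha\}$ is non-empty and has diameter at most $\epsilon$ ([12], Chapter 5).

**(F3)** (Ekeland [13].) Let $F$ be continuous and bounded below on a complete metric space $(Z,d)$, let $\zeta_0\in Z$, and let $\kappa>0$. There is $\zeta\in Z$ such that $F(\zeta)\le F(\zeta_0)$ and $F(\zeta')\ge F(\zeta)-\kappa d(\zeta,\zeta')$ for all $\zeta'\in Z$.

Fix a Banach limit $\operatorname{LIM}$, that is, a positive, normalized, shift-invariant linear functional on the bounded real sequences. Put $J=\{0,1,4,9,\dots\}$. Any finitely many distinct translates of $J$ are pairwise disjoint outside a finite set, so the indicator of $J$ has Banach limit zero. Thus the terms with indices in $J$ do not affect $\operatorname{LIM}$.

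For a bounded sequence $y=\{y_j\}_{j=0}^\infty$ in a reflexive space $E$, define a seminorm and a barycenter $\bar y\in E$ by

$$[y]=\operatorname{LIM}_j\|y_j\|,\qquad f(\bar y)=\operatorname{LIM}_jf(y_j)\quad(f\in E^*).$$

Points of $E$ are identified with constant sequences. Clearly $\|\bar y\|\le[y]$. If all $y_j$ lie in a closed convex set $X$ and $\psi:X\to\mathbb R$ is convex and Lipschitz, then

$$\bar y\in X,\qquad\psi(\bar y)\le\operatorname{LIM}_j\psi(y_j).\tag{2}$$

Indeed, the point $(\bar y,\operatorname{LIM}_j\psi(y_j))$ cannot be strictly separated from the epigraph of $\psi$.

## 3. A Convergence Result in a Reflexive Space

In Sections 3–6, $E$ is a reflexive Banach space, $X\subset E$ is non-empty, closed and convex, and $\rho(x,y)=\|x-y\|$. The choice $X=E$ is allowed.

**Theorem 2.** *Let $K\subset X$ be non-empty and closed, and let $p\ge1$ be an integer. Assume that the mappings $T(t):K\to X$ are non-expansive, that $T(t+p)=T(t)$ for all $t$, and that (b) holds. Let $\{x_t\}$ be an interior inexact orbit. Then either $\|x_t\|\to\infty$, or there is a $p$-periodic exact orbit $\{\xi_t\}$ such that*

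$$\lim_{t\to\infty}\|x_t-\xi_t\|=0.$$

*In particular, if $p=1$ and $\{x_t\}$ has a bounded subsequence, then $\{x_t\}$ converges in norm to a fixed point.*

The first alternative occurs for $X=\mathbb R$, $K=[0,\infty)$ and $T(t)x=x+e^{-x}$. Some restriction such as periodicity is needed, since every sequence is an orbit of a product of constant mappings.

We deduce Theorem 2 from the following result.

**Theorem 3.** *Let $A\subset X$ be non-empty and bounded, let $\Delta>0$, and put $U=\{x\in X:\rho(x,A)<\Delta\}$. Assume that $S:U\to X$ is non-expansive, that $S(A)\subset A$, and that*

$$\lim_{n\to\infty}\rho(S^nx,A)=0\quad\text{for every }x\in U.\tag{3}$$

*Then $S$ has a fixed point in the closure of $A$.*

Since $\rho(Sx,A)\le\rho(x,A)$, we have $S(U)\subset U$, so the iterates in (3) are defined. When $X$ is bounded and $A=X$, condition (3) is automatic and we recover Theorem 1.1 of [7]. We also obtain a non-compact counterpart of the theorem of [10].

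**Corollary 1.** *Let $K\subset X$ be non-empty, bounded and closed, and let $S:K\to K$ be non-expansive. If there is $\Delta>0$ such that $B(Sx,\Delta)\subset K$ for all $x\in K$, then $S$ has a fixed point.*

**Proof.** Take $A=S(K)$. Then $U\subset K$ and $S(U)\subset A$, so Theorem 3 applies. ∎

Steps 2 and 4 of the proof of Theorem 3 adapt the minimal set method [6] and the Goebel–Karlovitz lemma [14,15]. Several other ingredients occur in [7]: compositions of resolvents and convex combinations, the fact that a resolvent hardly moves a much more accurate approximate fixed point, and weak limits of the outputs of such compositions. The proof in [7] goes on to use an idempotent anchor and a tree of convex combinations of distant points, where our mapping need not be defined. We stay close to $A$ and use the lemma of the next section instead.

## 4. An Auxiliary Result

Let $\mathcal P$ be a non-empty set, let $\ell>0$, and let $\mu:\mathcal P\to[0,\ell)$ and $H:\mathcal P\to E$ be mappings. Let $\preceq_N$, $N=1,2,\dots$, be reflexive and transitive relations on $\mathcal P$ such that $P\preceq_{N+1}P'$ implies $P\preceq_NP'$. Call a pair $(P,\gamma)$ *admissible* if $P\in\mathcal P$ and $0<\gamma<\ell-\mu(P)$.

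**Lemma 1.** *Assume that*

*(i) $\|H(P')-H(P)\|\le\mu(P')-\mu(P)$ whenever $P\preceq_1P'$;*

*(ii) for every admissible $(P,\gamma)$ and every $N$, there is $P'$ with $P\preceq_NP'$ and $\mu(P')=\mu(P)+\gamma$.*

*Then there are an admissible pair $(P,\gamma)$, a point $b\in E$, and elements $P_N$ with $P\preceq_NP_N$ and $\mu(P_N)=\mu(P)+\gamma$, such that*

$$H(P_N)\to b\text{ weakly},\qquad\limsup_{N\to\infty}\|H(P_N)-b\|\le\gamma/2.\tag{4}$$

**Proof.** For admissible $(P,\gamma)$ put

$$V_N(P,\gamma)=\{\gamma^{-1}(H(P')-H(P)):\ P\preceq_NP',\ \mu(P')=\mu(P)+\gamma\}.$$

These sets are non-empty, decrease with $N$, and lie in the closed unit ball of $E$. The intersection $V(P,\gamma)$ of their weak closures is therefore non-empty and weakly compact.

Consider the closed convex subsets of the unit ball which meet every $V(P,\gamma)$. By weak compactness, the intersection of a chain of such sets is again such a set. Zorn's lemma gives a minimal one, which we denote by $D$. We claim that

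$$\inf\{\|u-v\|:\ u\in V_N(P,\gamma),\ v\in D\}=0\tag{5}$$

for every admissible $(P,\gamma)$ and every $N$. The variational argument for this claim is of a kind familiar in non-smooth analysis; compare [16].

Fix $P,\gamma,N$. Let $Z_0\subset[0,\gamma]\times E$ consist of the pairs

$$(s,\ H(P')-H(P)-sv),\qquad P\preceq_NP',\quad s=\mu(P')-\mu(P)\le\gamma,\quad v\in D.\tag{6}$$

Let $Z$ be its closure, with the metric $|s-s'|+\|e-e'\|$. Note that $(0,0)\in Z_0$.

We first show that for $(s,e)\in Z$, $0<h<\gamma-s$ and $f\in E^*$, there is $(s',e')\in Z$ with

$$|s'-s-h|\le h^2,\qquad\|e'-e\|\le3h,\qquad f(e'-e)\le h^2.\tag{7}$$

Choose $(s_1,e_1)\in Z_0$, arising in (6) from $P_1$ and $v_1$, so close to $(s,e)$ that

$$s_1+h<\gamma,\qquad|s_1-s|\le h^2,\qquad\|e_1-e\|\le h,\qquad f(e_1-e)\le h^2/2.$$

The pair $(P_1,h)$ is admissible. Pick $v_2\in D\cap V(P_1,h)$, and then $u\in V_N(P_1,h)$ with $f(u-v_2)\le h/2$. Since $\preceq_N$ is transitive and $(s_1v_1+hv_2)/(s_1+h)\in D$, the pair

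$$(s',e')=(s_1+h,\ e_1+h(u-v_2))$$

belongs to $Z_0$. It satisfies (7).

Let $g$ be the square of a norm given by (F1), let $\eta>0$, and put $F(s,e)=g(e)-\eta s$. By (F3), there is $(s,e)\in Z$ such that $F(s,e)\le0$ and

$$F(s',e')-F(s,e)\ge-\frac\eta8\bigl(|s'-s|+\|e'-e\|\bigr)\quad\text{for all }(s',e')\in Z.\tag{8}$$

Suppose that $s<\gamma$. Apply (7) with $f=g'(e)$ and let $h\to0^+$. The left-hand side of (8) is at most $-\eta h+o(h)$, while the right-hand side is at least $-\eta h/2-\eta h^2/8$. This is impossible. Hence $s=\gamma$ and $g(e)\le\eta\gamma$.

Consequently there is $(s_1,e_1)\in Z_0$, arising from some $P_1$ and $v_1$, with $\gamma-s_1<\eta$ and $g(e_1)<2\eta\gamma$. By (ii), there is $P_2$ with $P_1\preceq_NP_2$ and $\mu(P_2)=\mu(P)+\gamma$; if $s_1=\gamma$, take $P_2=P_1$. By (i),

$$\|H(P_2)-H(P)-\gamma v_1\|\le\|e_1\|+2\eta.$$

The right-hand side tends to zero with $\eta$. This proves (5).

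By (F2), there is a non-empty set $\Sigma=\{v\in D:f(v)>\alpha\}$ of diameter at most $1/2$. The set $D\setminus\Sigma$ is a proper closed convex subset of $D$. By minimality it misses some $V(P,\gamma)$, that is,

$$D\cap V(P,\gamma)\subset\Sigma.$$

By (5), choose $u_N\in V_N(P,\gamma)$ and $v_N\in D$ with $\|u_N-v_N\|\to0$. Since the sets $V_N(P,\gamma)$ decrease, we may pass to a subsequence and assume that $u_N\to v$ weakly. Then $v\in D\cap V(P,\gamma)\subset\Sigma$. Hence $v_N\in\Sigma$ for all large $N$, and $\limsup_N\|u_N-v\|\le1/2$. The elements $P_N$ corresponding to $u_N$ and the point $b=H(P)+\gamma v$ satisfy (4). ∎

## 5. Proof of Theorem 3

**Step 1. Convex Lyapunov functions.** Let $\mathcal L$ be the set of all convex, 1-Lipschitz functions $\psi:X\to\mathbb R$ such that $\psi(Sx)\le\psi(x)$ for all $x\in U$. It contains the constants. It is closed under adding constants and under finite-valued pointwise suprema. We claim that

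$$\inf_A\psi=\inf_X\psi\qquad(\psi\in\mathcal L).\tag{9}$$

The number $m=\inf_A\psi$ is finite. For $y\in U$ we have $\psi(y)\ge\psi(S^ny)\ge m-\rho(S^ny,A)$, so (3) gives $\psi\ge m$ on $U$. Given $x\in X$, choose $\theta\in(0,1)$ with $\theta\sup_{y\in A}\|x-y\|<\Delta$. Then for every $y\in A$,

$$m\le\psi((1-\theta)y+\theta x)\le(1-\theta)\psi(y)+\theta\psi(x).$$

Taking the infimum over $y$ gives $m\le\psi(x)$, which proves (9).

**Step 2. An extremal function.** Let $\mathcal C$ be the family of non-empty bounded sets of the form $\{\psi\le0\}$ with $\psi\in\mathcal L$. Its members are weakly compact. The family is non-empty: for $y\in A$, take

$$\psi(x)=\limsup_n\|x-S^ny\|-\operatorname{diam}A.$$

For a non-empty set $C\subset X$ put

$$\phi_C=\sup\{\psi\in\mathcal L:\ \psi\le0\text{ on }C\}.$$

Then $0\le\phi_C\le\rho(\cdot,C)$ and $\phi_C\in\mathcal L$. If $C$ is a non-empty intersection of members of $\mathcal C$, then $C=\{\phi_C\le0\}$. Thus $\mathcal C$ contains the intersection of each of its chains, and so has a minimal member $C$. Write $\phi=\phi_C$, so that $C=\{\phi=0\}$.

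Let $\psi\in\mathcal L$ and $c\in C$. The set $\{\max(\phi,\psi-\psi(c))\le0\}$ belongs to $\mathcal C$ and lies in $C$, so it equals $C$. Hence $\psi-\psi(c)\le0$ on $C$. By the definition of $\phi$,

$$\psi(x)\le\psi(c)+\phi(x)\qquad(\psi\in\mathcal L,\ c\in C,\ x\in X).\tag{10}$$

In particular, every member of $\mathcal L$ is constant on $C$.

**Step 3. A convex set of sequences.** By (9), for each $j\in J$ we can choose $z_j\in A$ with $\phi(z_j)\le1/(j+1)$. For $j\notin J$ define recursively $z_j=Sz_{j-1}$. Then $z=\{z_j\}$ lies in $A$ and $\phi(z_j)\to0$.

Let $\mathcal Y$ be the set of sequences $y$ in $X$ such that

$$\sup_j\|y_j-z_j\|\le\Delta/2,\qquad\operatorname{LIM}_j\phi(y_j)=0.$$

It is convex and complete in the supremum metric. If $y\in\mathcal Y$, then all $y_j$ lie in $U$, and $\bar y\in C$ by (2). Define

$$(\hat Sy)_j=y_j\quad(j\in J),\qquad(\hat Sy)_j=Sy_{j-1}\quad(j\notin J).$$

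Then $\hat Sz=z$. Since $\operatorname{LIM}$ is shift-invariant and ignores $J$, the mapping $\hat S$ takes $\mathcal Y$ into itself and is non-expansive both for the supremum metric and for $[\,\cdot\,]$.

For $y\in\mathcal Y$ and $x\in X$ put

$$d(y)=[y-\hat Sy],\qquad\tau_y(x)=[y-x],\qquad\beta(y)=\operatorname{LIM}_i\operatorname{LIM}_j\|y_i-y_j\|.$$

The function $\beta$ is convex and continuous in the supremum metric, and

$$[y-\bar y]\le\beta(y),\qquad\beta(\hat Sy)\le\beta(y).\tag{11}$$

The function $\tau_y$ is convex and 1-Lipschitz. For $x\in U$ we have $[\hat Sy-Sx]=\operatorname{LIM}_j\|Sy_j-Sx\|$, and therefore

$$\tau_y(Sx)\le\tau_y(x)+d(y).\tag{12}$$

In particular, $\tau_z\in\mathcal L$. Let $r$ be its constant value on $C$, and put $a=\bar z\in C$. By (10),

$$\|x-a\|\le\tau_z(x)\le r+\phi(x)\qquad(x\in X).$$

Substituting $x=y_j$ or $x=z_j$ and applying $\operatorname{LIM}_j$, we obtain

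$$[y-a]\le r\quad(y\in\mathcal Y),\qquad\beta(z)\le r.\tag{13}$$

If $r=0$, then $\operatorname{LIM}_j\|z_j-a\|=0$. So $a$ lies in the closure of $A$, and

$$\|Sa-a\|\le\tau_z(Sa)+\tau_z(a)\le2r=0.$$

This is the assertion of the theorem. We now assume that $r>0$ and derive a contradiction.

**Step 4. A lower estimate.** We claim that if $y^N\in\mathcal Y$ and $d(y^N)\to0$, then

$$\limsup_{N\to\infty}\,[y^N-b]\ge r\qquad(b\in C).\tag{14}$$

By (12), the function $\psi=\limsup_N\tau_{y^N}$ belongs to $\mathcal L$. Let $u\in C$ be a weak cluster point of the barycenters $\overline{y^N}$. By (10) and the weak lower semicontinuity of the norm,

$$\psi(b)+\phi(z_i)\ge\psi(z_i)\ge\limsup_N\|\overline{y^N}-z_i\|\ge\|u-z_i\|.$$

Applying $\operatorname{LIM}_i$ gives $\psi(b)\ge\tau_z(u)=r$, which is (14).

**Step 5. Compositions of resolvents.** For $y\in\mathcal Y$ and an integer $n\ge1$, the contraction principle gives a unique $R_ny\in\mathcal Y$ such that

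$$R_ny=\tfrac1n\,y+\left(1-\tfrac1n\right)\hat SR_ny.$$

The mapping $R_n$ preserves every closed, convex, $\hat S$-invariant subset of $\mathcal Y$. Moreover,

$$[R_ny-R_ny']\le[y-y'],\qquad[R_ny-y]\le n\,d(y),\qquad d(R_ny)\le\Delta/n.\tag{15}$$

The first inequality follows by subtracting the defining equations. The second follows from $[R_ny-y]\le(1-\frac1n)([R_ny-y]+d(y))$. The third follows from $R_ny-\hat SR_ny=\frac1n(y-\hat SR_ny)$.

Put $M=\Delta+\sup_j\|z_j-a\|$ and $\lambda=\Delta/(2M)\le1/2$. For $1-\lambda\le w\le1$ let

$$\mathcal Y(w)=\{y\in\mathcal Y:\ \sup_j\|y_j-z_j\|\le(1-w)M,\ \ \beta(y)\le wr\}.$$

By (11), this closed convex set is invariant under $\hat S$, and hence under every $R_n$. By (13), $z\in\mathcal Y(1)$.

If $y\in\mathcal Y(w)$, $0<q<1$ and $qw\ge1-\lambda$, then

$$qy+(1-q)a\in\mathcal Y(qw).\tag{16}$$

Indeed, the supremum distance of this sequence from $z$ is at most

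$$q(1-w)M+(1-q)M=(1-qw)M\le\Delta/2.$$

The condition on $\phi$ holds by convexity, because $\phi(a)=0$, and $\beta$ is multiplied by $q$.

A *word* is a finite, possibly empty, string $P=(n_1,q_1)\cdots(n_k,q_k)$ with integers $n_i\ge1$ and numbers $q_i\in(0,1)$. Put

$$w(P)=q_1\cdots q_k,\qquad c(P)=n_1+\dots+n_k,\qquad\mu(P)=r(1-w(P)).$$

The word acts by

$$Py=G_1(G_2(\cdots G_k(y)\cdots)),\qquad G_i(y)=R_{n_i}(q_iy+(1-q_i)a).$$

The empty word acts as the identity and has $w=1$ and $c=0$. We say that $P$ is *applicable* to $y$ if $y\in\mathcal Y(w)$ for some $w$ with $w\cdot w(P)\ge1-\lambda$. By (16), $Py$ is then defined and belongs to $\mathcal Y(w\cdot w(P))$.

If $P$ is applicable to $y$ and $y'$, then

$$[Py-Py']\le w(P)[y-y'],\qquad[Py-y]\le\mu(P)+c(P)\,d(y).\tag{17}$$

The first inequality is immediate from (15). For the second, write $P=(n,q)P'$. By (13) and (15),

$$[Py-y]\le[R_n(qP'y+(1-q)a)-R_ny]+[R_ny-y]\le q[P'y-y]+(1-q)r+n\,d(y).$$

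Since $q\mu(P')+(1-q)r=\mu(P)$, induction on the length of $P$ proves (17).

**Step 6. The contradiction.** Let $\ell=r\lambda$, and let $\mathcal P$ be the set of words with $\mu(P)<\ell$. For $P\in\mathcal P$ we have $Pz\in\mathcal Y(w(P))$. Put $H(P)=\overline{Pz}\in C$. By (11),

$$[Pz-H(P)]\le\beta(Pz)\le r-\mu(P).\tag{18}$$

For $P,P'\in\mathcal P$, write $P\preceq_NP'$ if $P'$ is a concatenation $PQ$ in which every letter $(n,q)$ of the possibly empty word $Q$ has $n\ge N$. These relations are reflexive and transitive, and they decrease with $N$.

Since $d(z)=0$, (17) gives

$$\|H(PQ)-H(P)\|\le[P(Qz)-Pz]\le w(P)\mu(Q)=\mu(PQ)-\mu(P).$$

This is hypothesis (i) of Lemma 1. To obtain (ii), append to $P$ the letter $(N,q)$ with $q=1-\gamma/(r\,w(P))$. This number lies in $(0,1)$ because $0<\gamma<\ell-\mu(P)<r\,w(P)$.

Let $P$, $\gamma$, $b$ and $P_N=PQ_N$ be given by Lemma 1. Since $C$ is weakly closed, $b\in C$. The words $Q_N$ are non-empty because $\gamma>0$. Hence $y^N=Q_Nz$ satisfies $d(y^N)\le\Delta/N$ by (15). Using $Py^N=P_Nz$, (17) and (18), we get

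$$\begin{aligned}[y^N-b]&\le[y^N-Py^N]+[P_Nz-H(P_N)]+\|H(P_N)-b\|\\&\le\mu(P)+c(P)\Delta/N+r-\mu(P_N)+\|H(P_N)-b\|\\&=r-\gamma+c(P)\Delta/N+\|H(P_N)-b\|.\end{aligned}$$

By (4), $\limsup_N[y^N-b]\le r-\gamma/2$. This contradicts (14). Therefore $r=0$, and Step 3 gives the required fixed point. ∎

## 6. Proof of Theorem 2

We begin with the comparison argument of [3]. Let $m$ be a multiple of $p$ such that $\sigma_m=\sum_{i>m}\Delta_i<\Delta/2$. Put $u^m_0=x_m$ and $u^m_{t+1}=T(t+1)u^m_t$. Since $T(t+1)=T(m+t+1)$, induction and (1) show that all these points are defined, lie in $K$, and satisfy

$$\|u^m_t-x_{m+t}\|\le\sum_{i=m+1}^{m+t}\Delta_i\le\sigma_m.\tag{19}$$

Fix one of these exact orbits and call it $\{u_t\}$. By (1) and (19),

$$B(u_t,\Delta/2)\subset K\qquad(t\ge0).\tag{20}$$

A shift of an exact orbit by a multiple of $p$ is again an exact orbit. Thus (b) gives $\|u^m_t-u_{m+t}\|\to0$ as $t\to\infty$, for every $m$ as above. By (19), $\limsup_t\|x_t-u_t\|\le\sigma_m$. Letting $m\to\infty$, we obtain

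$$\lim_{t\to\infty}\|x_t-u_t\|=0.\tag{21}$$

Put $A=\{u_{kp}:k\ge0\}$ and $U=\{y\in X:\rho(y,A)<\Delta/2\}$. If $y\in X$ and $\|y-u_{kp}\|<\Delta/2$, then induction and (20) show that $y$ starts an exact orbit $\{y_t\}$ with $\|y_t-u_{kp+t}\|<\Delta/2$. Hence

$$S=T(p)\cdots T(1):U\to X$$

is well defined and non-expansive, and $S(A)\subset A$. By (b), $\|S^ny-u_{np}\|\to0$ for every $y\in U$, so (3) holds.

Assume that $\|x_t\|$ does not tend to infinity. We show that $A$ is bounded. By (21), $\{u_t\}$ has a bounded subsequence. Each of $T(1),\dots,T(p)$ maps bounded sets to bounded sets, so advancing to the next multiple of $p$ gives a bounded sequence $a_i=u_{k_ip}$ with $k_i\to\infty$. By (b), $\|u_{t+p}-u_t\|\to0$, and hence $\|Sa_i-a_i\|\to0$. Therefore $\psi(y)=\limsup_i\|y-a_i\|$ satisfies $\psi(Sy)\le\psi(y)$ on $U$. It follows that $\psi\le\psi(u_0)$ on $A$, so $A$ is bounded.

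By Theorem 3, $S$ has a fixed point $\xi_0\in U$. The exact orbit $\{\xi_t\}$ starting there is $p$-periodic. Property (b) and (21) give $\|x_t-\xi_t\|\to0$. ∎

## 7. A Characterization of Reflexivity

When the mappings are defined on the whole space, the interior condition in (1) is automatic. Even then, Theorem 2 cannot be extended to a larger class of Banach spaces which is stable under isomorphisms and passage to closed subspaces.

**Theorem 4.** *For a Banach space $E$, the following are equivalent.*

*(1) $E$ is reflexive.*

*(2) For every Banach space $Y$ isomorphic to a closed subspace of $E$, and every non-expansive $S:Y\to Y$ whose orbits are bounded and satisfy $\|S^tx-S^ty\|\to0$ for all $x,y\in Y$, all orbits converge in norm.*

The construction for the implication (2) ⇒ (1) is of a known type. Diagonal operators were used in a similar way by Fonf, Lin and Wojtaszczyk [17].

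## 8. Proof of Theorem 4

The implication (1) ⇒ (2) is Theorem 2 with $X=K=Y$ and $p=1$.

Let $E$ be non-reflexive. By the results of Singer [18] and Pełczyński [19], $E$ contains a basic sequence $\{e_i\}_{i=1}^\infty$ which is not boundedly complete. Thus there are scalars $\alpha_i$ for which the sums $s_n=\sum_{i=1}^n\alpha_ie_i$ are bounded and do not converge.

Let $Y$ be the closed span of $\{e_i\}$, let $\Pi_n$ be the basis projections, and put $\Pi_0=0$. Give $Y$ the equivalent norm $|y|=\sup_{n\ge0}\|y-\Pi_ny\|$. In this norm every $I-\Pi_n$ is non-expansive. Hence so is the affine mapping

$$Sy=\sum_{n=1}^\infty2^{-n}(s_n+y-\Pi_ny).$$

Its linear part sends $e_i$ to $(1-2^{1-i})e_i$. The powers of the linear part have norm at most one and tend to zero on a dense subspace, so they tend to zero pointwise on $Y$. Thus $|S^tx-S^ty|\to0$ for all $x,y\in Y$.

Since $Ss_m=\sum_n2^{-n}s_{\max(n,m)}$, the bounded set $\overline{\operatorname{conv}}\{s_m:m\ge1\}$ is invariant. Therefore all orbits are bounded.

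The limit of a convergent orbit would be a fixed point. Its $i$-th coordinate would equal $\alpha_i$ for every $i$, which is impossible because $\{s_n\}$ diverges. So (2) fails. ∎

## 9. An Example for the Weak Topology

Theorem 3 of [3] replaces (b) by the assumption that the difference of any two exact orbits tends weakly to zero. Under this assumption, a bounded interior exact orbit of a single mapping need not converge weakly, even in a space isomorphic to a Hilbert space.

**Example 1.** Let $E=\ell_2\times\mathbb R$ with the norm $\max(\|v\|_2,|c|)$. Let $\{e_t\}_{t=0}^\infty$ be the standard basis of $\ell_2$, and let $\Gamma$ be the right shift. Put

$$c_t=\frac{1+\sin\sqrt t}4,\qquad x_t=(e_t,c_t),\qquad K=\bigcup_{t=0}^\infty B(x_t,1/4).$$

Points $(v,c)$ and $(v',c')$ in different balls satisfy $\|v-v'\|_2\ge\sqrt2-1/2>1/2$. In particular, $K$ is closed. Define

$$S(v,c)=(\Gamma v,c_{t+1})\qquad\text{for }(v,c)\in B(x_t,1/4).$$

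Since $\Gamma$ is an isometry and all $c_t$ lie in $[0,1/2]$, the mapping $S$ is non-expansive. It takes each ball into the next one.

For $(v,c)\in B(x_k,1/4)$ and $t\ge1$ we have $S^t(v,c)=(\Gamma^tv,c_{k+t})$. Since $\Gamma^tv\to0$ weakly and $c_{t+1}-c_t\to0$, the difference of any two exact orbits tends weakly to zero. The exact orbit $\{x_t\}$ is bounded and satisfies (1) with $\Delta=1/4$. However, $\{c_t\}$ diverges, so this orbit has no weak limit. The mapping $S$ also has no fixed point.

## 10. Conclusions

For periodic products in a reflexive space, the hypotheses of the norm convergence theorem of [3] force every bounded interior inexact orbit to approach a cycle. The underlying reason is that pointwise attraction of a uniform neighborhood can replace convexity of a bounded invariant set in the fixed point theorem for reflexive spaces. The convergence statement fails in a renormed subspace of every non-reflexive space, and its weak analogue fails in a renorming of $\ell_2$. Our argument gives no rate of convergence.
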